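# Learning to Generate Exactly Equitable Text from Finite Biased Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Equity in dialogue is defined by an equation: generated text should receive the same expected score with and without a protected attribute. For systems that cannot see the attribute, existing learning guarantees satisfy this equation only approximately, and the error may fall on the same group every time the system is trained. We prove that this systematic error can be removed entirely with a corpus of fixed size. Our learner handles overlapping attributes and general scores, and uses attribute labels only in training. Its signed parity gaps, averaged over the training corpus, are **exactly zero for every data distribution**. Its excess test divergence is of order $\sigma^{-1}\sqrt{(\ln|\Theta|+\ln^2 m)/(\beta m)}$ for a fixed set of scores. Here $m$ is the corpus size, $\Theta$ the model class, $\beta$ the mass of the smallest group, and $\sigma$ the extent to which the models can move the gaps. A lower bound matches this rate up to a constant when $\ln|\Theta|\gtrsim\ln^2 m$, even for learners allowed a systematic gap comparable to the sampling noise.

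## 1 Introduction

A dialogue corpus may contain far more conversations about men than about women. Sicilia and Alikhani (2023) ask when a system trained on such data will still generate equitable text. They define equity as *score parity*, and bound the parity gap by a training error plus a sampling term, both divided by the mass of the smaller group.

Such a bound combines two effects. One is noise, which favors one group or the other depending on the corpus drawn. The other is systematic, and survives averaging over corpora. Noise cancels across repeated training runs, while a systematic gap accumulates. We ask whether the systematic gap can be zero.

There is reason to doubt it. The learner sees a fixed number of examples, and its output does not see the attribute. The equation must still hold for every distribution, including those under which the corpus usually misses a group altogether. Solving the empirical parity equations introduces bias, as does clipping estimated weights to obtain probabilities. Our contributions are as follows:

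1. We identify a condition on the scores that exact equity requires (Prop. 3.1).
2. Under that condition, we construct an exactly equitable learner that competes with the best equitable mixture of models. It can also repair a given generator (Thm. 3.2).
3. We show that exactness extends to exchangeable data (Cor. 3.3).
4. We prove that the rate is optimal, and that tolerating a small systematic gap does not improve it (Thm. 3.4).

§2 gives background and related work, §3 states the theory, §4 applies it to common equity criteria, and §5 concludes. Proofs are in Appendix A.

## 2 Background and Related Work

### 2.1 Learning Theory for Dialogue

We use the framework of Sicilia and Alikhani (2023), with several attributes at once.

**Records.** A record $(C,A,D)\sim\mathbb H$ consists of a context in a countable set $\mathcal C$, protected attributes $A\in\{0,1\}^k$, and a human dialogue in a finite set $\mathcal D$. The distribution $\mathbb H$ is arbitrary, except that $0<\mathbf{Pr}(A_j=1)<1$ for each $j$. Human dialogue need not be equitable. A corpus consists of $m$ i.i.d. records.

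**Generators.** A generator $\pi$ draws $\hat D\sim\pi(C)$ from the context alone. We are given a finite class $\Theta$ of generators, called models. A learner maps a corpus, possibly at random, to a generator $\hat\pi$, which need not belong to $\Theta$.

**Test Divergence.** For a test $h:\mathcal D\to[0,1]$, human-likeness is measured by
$$\mathbf{TD}(\pi)=\mathbf E\,|h(D)-h(\hat D)|.$$

**Score Parity.** Attribute $j$ has a score $s_j:\mathcal D\times\{0,1\}\to[0,1]$ and a signed gap
$$\Gamma_j(\pi)=\mathbf E[s_j(\hat D,1)\mid A_j=1]-\mathbf E[s_j(\hat D,0)\mid A_j=0].$$
A generator is equitable if the vector $\Gamma(\pi)$ is zero. The gap $\Gamma_j$ depends on $\mathbb H$ only through the laws of $C$ given $A_j$. Rebalancing the two groups therefore leaves it unchanged, provided these laws are preserved.

### 2.2 Related Works on Equity

Exact parity can be imposed when the distribution is known (Hardt et al., 2016). From samples, constrained learning achieves gaps of the order of the sampling error (Woodworth et al., 2017; Agarwal et al., 2018; Donini et al., 2018). Hou and Zhang (2024) give distribution-free guarantees for tolerances above that error, and study the cost of withholding the attribute at prediction time. Ma et al. (2026) obtain square-root minimax rates in a study of augmentation under imbalance. These results concern the gap of one trained model.

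Averaging over the training sample is standard in conformal prediction (Vovk et al., 2005), and is how Taori and Hashimoto (2023) measure bias amplification. The closest precedent for our guarantee is rank-based post-processing for regression (Chzhen et al., 2020; Chzhen and Schreuder, 2022). It gives distribution-free demographic parity in this averaged sense, but ranks each user within their own group. It therefore needs disjoint groups that are observed at prediction time. Our result needs neither, and allows attribute-dependent scores.

Bernoulli factories turn approximate constraints into exact ones in mechanism design (Dughmi et al., 2017; see also Niazadeh et al., 2023). They draw a random, unbounded number of fresh samples, whereas our corpus is fixed. Our proof draws on three classical ideas: iterated bias correction (Hall and Martin, 1988), symmetrization of unbiased estimators (Halmos, 1946), and the use of determinants to remove inversion bias (e.g., Dereziński and Mahoney, 2019).

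## 3 Formalizing Exact Equity in Dialogue

### 3.1 Formal Definitions for Exact Equity

**Definition 3.1.** *(Exact Equity) A learner is **exactly equitable** if, for every $\mathbb H$,*
$$\mathbf E[\Gamma(\hat\pi)]=0,$$
*where the expectation is over the corpus and the learner's randomness.*

Equivalently, collecting a corpus, training, and answering a new user together produce a dialogue distribution that satisfies score parity. Over $T$ independent training runs, the average gap is $O(T^{-1/2})$ even if $m$ stays fixed.

**Neutral Text.** For a distribution $q$ on $\mathcal D$, write $s_j(q,a)$ for its mean score.

**Definition 3.2.** *(Neutrality) The distribution $q$ is **neutral** if $s_j(q,0)=s_j(q,1)$ for all $j$. It has **margin** $\lambda\in(0,1]$ if each $d\in\mathcal D$ has a distribution $q_d$ satisfying*
$$s_j(q_d,a)-s_j(q,a)=-\lambda\,[s_j(d,a)-s_j(q,a)]\quad\text{for all }j,a.$$

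This is a property of the scores alone. Always sampling from $q$ is equitable, but ignores the context. The margin gives each model $\theta$ a **mirror** $\theta^-$, which draws $d\sim\theta(C)$ and then outputs a sample from $q_d$. For every $\mathbb H$,
$$\Gamma(\theta^-)=-\lambda\,\Gamma(\theta).\tag{1}$$

**Proposition 3.1.** *Suppose a learner is exactly equitable. Restrict $\mathcal D$ to the dialogues it can output. Then there is a neutral distribution with positive margin.*

Assuming a positive margin therefore excludes only dialogues that no exactly equitable learner could use.

**Moving the Gap.** To correct a gap, the models must be able to push it in the opposite direction. For a matrix $M$ with $k$ rows, let $\mathcal W=\{w\ge0:\|w\|_1\le1\}$ and
$$\sigma(M)=\max\{x\ge0:[-x,x]^k\subseteq M\mathcal W\}.$$

**Definition 3.3.** *(Steerability) Let $\Gamma_\Theta$ be the matrix with columns $\Gamma(\theta)$, $\theta\in\Theta$. The **steerability** of $\Theta$ under $\mathbb H$ is $\sigma=\sigma(\Gamma_\Theta)$.*

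The learner is not told $\sigma$. When $\sigma>0$, some mixture of models is equitable. We write $\mathbf{TD}^*$ for the least test divergence of such a mixture.

### 3.2 Learning to be Exactly Equitable

**Theorem 3.2.** *There is an absolute constant $K$ with the following property. Suppose the scores have a neutral distribution with margin $\lambda$. Fix $\Theta$, $m$ and $\beta\in(0,\frac12]$, and put*
$$\ell=\ln\frac{3km}{\lambda},\qquad \epsilon_m=\sqrt{\frac{\ln|\Theta|+\ell^2}{\beta m}}.$$
*There is a learner such that:*

*(a) It is exactly equitable.*

*(b) If $\mathbf{Pr}(A_j=a)\ge\beta$ for all $j,a$, then $\|\Gamma(\hat\pi)\|_\infty\le K\epsilon_m$ with probability at least $1-1/m$.*

*(c) If also $\beta m\sigma^2\ge Kk(k+\ell^2)$, then with probability at least $1-1/m$,*
$$\mathbf{TD}(\hat\pi)\le\mathbf{TD}^*+K\epsilon_m/\sigma .$$

*Given a model $\theta_0\in\Theta$, the conclusion of (c) can be replaced by the following: $\hat\pi$ is a mixture that gives $\theta_0$ weight at least*
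$$1-\big(\|\Gamma(\theta_0)\|_\infty+K\epsilon_m\big)/\sigma .\tag{2}$$

Part (a) holds at every sample size, even if $\beta$ is wrong or $\sigma=0$. Part (b) controls the noise that remains in a single trained system. Eq. (2) reduces exact equity to approximate equity: a nearly equitable generator is repaired by changing a small fraction of its responses. The learner needs only sampling access to the models.

**Proof Idea.** Suppose two models have gaps $g>0>g'$. Mixing them with weights proportional to $-g'$ and $g$ gives zero gap. These weights are linear in the gaps, so they have unbiased estimates. With $k$ attributes, Cramer's rule supplies the analogous weights. The difficulty is that the estimates must be valid probabilities on every corpus, while leaving almost all the mass on good models. We proceed in three steps.

1. We correct the gap repeatedly on fresh batches, keeping an unbiased estimate of what remains. This residual is tiny with high probability.
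2. We average the residual over all orderings of the data. Its expectation is unchanged, and it is now tiny on *every* corpus.
3. We cancel the residual by Cramer's rule. The negative weights this creates are tiny, and mirrors implement them.

**The Role of Mirrors.** Mixing only the models and $q$ cannot work in general. Suppose all models have $\Gamma_1>0$ under some $\mathbb H$ with full support. Exactness forces their expected weights to be zero under $\mathbb H$. Every corpus has positive probability, so the learner must always return $q$.

**Beyond Independent Data.** Like conformal coverage, exact equity needs only exchangeability.

**Corollary 3.3.** *Take $m+2$ exchangeable records and train an exactly equitable learner on the first $m$. Let $A,A'$ be the attributes of the other two, and $\hat D,\hat D'$ their generated dialogues. For each $j$ for which the conditioning event has positive probability,*
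$$\mathbf E[s_j(\hat D,1)-s_j(\hat D',0)\mid A_j=1,\ A'_j=0]=0.$$

In particular, this covers a random train/test split of any fixed database.

### 3.3 The Price of Exact Equity

**Theorem 3.4.** *Let $n\ge2^{12}$, $m\ge1$, $\beta\in(0,\frac12]$ and $\sigma\in(0,\frac14]$, and put*
$$\gamma=\min\Big\{4\sigma,\sqrt{\tfrac{\ln n}{12\beta m}}\Big\}.$$
*There is a problem with one attribute, margin $1/3$ and $|\Theta|=n+2$ for which the following holds. Suppose a learner satisfies $|\mathbf E\,\Gamma(\hat\pi)|\le\gamma/16$ for all $\mathbb H$. Then some $\mathbb H$ has group masses at least $\beta$, steerability at least $\sigma$, $\mathbf{TD}^*=0$, and*
$$\mathbf E\,\mathbf{TD}(\hat\pi)\ge\frac{\gamma}{64\sigma}.$$

**Data Efficiency.** Take one attribute, parameters as above, and $\ln|\Theta|\ge\ell^2$. The sample size condition in Thm. 3.2(c) then holds whenever its bound is nontrivial. The two theorems thus determine the worst-case excess test divergence of exact equity, up to constants:
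$$\min\Big\{1,\ \frac1\sigma\sqrt{\frac{\ln|\Theta|}{\beta m}}\Big\}.$$
The rate is the same for every tolerance on the systematic gap between $0$ and $\gamma/16$. In other words:

> *Once the systematic gap must be below the sampling noise, making it zero costs only a constant factor more.*

**A Limit for Every Distribution.** The next bound, of Cramér–Rao type, applies to each $\mathbb H$ individually.

**Proposition 3.5.** *Fix $\mathbb H$, $j$ and an exactly equitable learner. Let $f_a(c)$ be the mean of $s_j(\hat D,a)$ in context $c$, averaged over training as well. Then*
$$\mathbf E[\Gamma_j(\hat\pi)^2]\ge\frac1m\sum_{a}\frac{\mathbf{Var}(f_a(C)\mid A_j=a)}{\mathbf{Pr}(A_j=a)}.$$

The average in Def. 3.1 is therefore needed: if mean scores vary with the context within a group, the realized gap must fluctuate.

There is also a less intuitive consequence. Suppose $s_j$ does not depend on $a$, and let $\mathrm{TV}$ be the total variation distance between the two groups' context distributions. Every generator has $|\Gamma_j|\le\mathrm{TV}$, so
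$$\mathbf{Var}(f_a(C)\mid A_j=a)\le \mathrm{TV}^2\cdot m\,\mathbf{Pr}(A_j=a).\tag{3}$$
If the context is independent of the attribute, every generator is equitable for it. Yet an exactly equitable learner must then give almost every context the same mean score, because it cannot rule out nearby distributions with a slight dependence.

**Takeaways.** Imbalance in a corpus need not produce any systematic disparity. Its cost appears in human-likeness, through the effective sample size $\beta m$ and the steerability $\sigma$.

## 4 Examples

**Accuracy Parity in *GuessWhat?!*** Sicilia and Alikhani (2023) evaluate the score $s_j(d,a)=|a-v_j(d)|$, where $v_j$ detects female-gendered or male-gendered words. Suppose each pattern of $(v_1,\dots,v_k)$ is realized by some dialogue, and add these $2^k$ fixed dialogues to $\Theta$.

Their uniform mixture is neutral, and flipping every $v_j$ gives margin $\lambda=1$. Their gap vectors are the vertices of $[-1,1]^k$, so $\sigma=1$ for every $\mathbb H$. For fixed $k$, Thm. 3.2 gives exact accuracy parity with excess test divergence
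$$O\Big(\sqrt{(\ln|\Theta|+\ln^2 (3m))/(\beta m)}\Big).$$
This requires neither equitable human dialogue nor a small training error.

**Sentiment Parity.** Let the score be a binary sentiment label. Suppose a fixed detector predicts the attribute from the context, and its true and false positive rates differ by $x>0$. Add two models, one whose sentiment follows the detector and one whose sentiment opposes it. Their gaps are $\pm x$, so $\sigma\ge x$ and $\lambda=1$. A weak detector thus suffices, and Eq. (3) shows that some detectability is necessary.

**Classification.** With $\mathcal D=\{0,1\}$ and $h(d)=d$, test divergence is classification error. Thm. 3.2 gives attribute-blind classifiers with exact demographic parity in the sense of Def. 3.1. Its proof also applies when $\{A_j=1\}$ and $\{A_j=0\}$ are replaced by any two disjoint events about a record, which covers equalized odds.

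## 5 Conclusions

A fixed, biased corpus is enough to learn text generation with no systematic parity gap. This holds for overlapping attributes that are hidden at generation time, and for every data distribution. For one attribute and large model classes, we determine the worst-case cost in human-likeness up to a constant factor.

## Limitations

Exactness is an average over training. A single trained system has the weaker guarantee of Thm. 3.2(b). The system must control the scored text well enough to implement $q$ and the mirrors. The algorithm enumerates $\Theta$ and takes time exponential in $k$. We do not claim that the dependence on $k$ in Thm. 3.2(c), or the term $\ell^2$, is optimal. We report no experiments.

## Ethics Statement

Parity for chosen scores does not exclude other harms. The learner sometimes replaces a good response with a neutral or corrective one, so these responses should be reviewed before use. Training also requires sensitive attribute labels.

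## A Proofs and Additional Technical Discussion

### A.1 Proof of Prop. 3.1

Choose $\mathbb H$ with full support and with $A$ independent of $C$. Let $q$ be the law of the dialogue generated for a new record, averaged over training. That dialogue is independent of the record's attributes, so
$$0=\mathbf E\,\Gamma_j(\hat\pi)=s_j(q,1)-s_j(q,0).$$
Every corpus and context has positive probability, so the support of $q$ is the set of possible outputs. Let $\lambda$ be the least positive mass of $q$. For $d$ in its support, $q_d=(1+\lambda)q-\lambda\mathbf 1_d$ is a distribution with the required scores. ∎

### A.2 Proof of Thm. 3.2

Write $N=|\Theta|$, and let $\|\cdot\|_{\max}$ be the largest absolute entry of a matrix. Comparing support functions gives
$$\sigma(M)=\min_{\|x\|_1=1}\max_{w\in\mathcal W}\langle x,Mw\rangle .$$
Hence $\sigma(\cdot)$ is 1-Lipschitz in $\|\cdot\|_{\max}$. By definition, if $\sigma(M)>0$, then
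$$\text{every }y\text{ equals }Mw\text{ for some }w\ge0\text{ with }\|w\|_1\le\|y\|_\infty/\sigma(M).\tag{4}$$

We use Hoeffding's (1963) inequality in this form: the mean of $u$ values in $[-1,1]$ deviates from its expectation by more than $x$ with probability at most $2e^{-ux^2/2}$. It holds for i.i.d. sampling and for sampling without replacement.

Throughout, set
$$\delta=\frac{\lambda}{30k^2m^2},\qquad t=\lceil\log_2(1/\delta)\rceil=O(\ell).$$

#### A.2.1 From Records to Matrices

Split the corpus into $n=\lfloor m/b\rfloor$ **packets** of $b=\lceil2/\beta\rceil$ records. For each record and model, sample a dialogue from the model in that record's context.

Each packet gives a matrix $X\in[-1,1]^{k\times N}$. If the packet lacks one of the values of $A_j$, row $j$ is zero. Otherwise,
$$X_{j\theta}=s_j(\hat D,1)-s_j(\hat D',0),$$
where $\hat D,\hat D'$ are the dialogues of $\theta$ for the first records with $A_j=1$ and $A_j=0$. Conditioning on the values of $A_j$ in the packet gives
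$$M:=\mathbf E X=\mathrm{diag}(\rho)\,\Gamma_\Theta,\tag{5}$$
where $\rho_j>0$ is the probability that both values occur. Under the hypothesis of (b), $\rho_j\ge1-2e^{-2}>\frac12$, so $\sigma(M)\ge\sigma/2$.

Each packet also gives rewards $Y_\theta=1-|h(D)-h(\hat D)|$, computed on its first record. Their means are $R_\theta=1-\mathbf{TD}(\theta)$. For Eq. (2), use $Y_\theta=R_\theta=\mathbf 1\{\theta=\theta_0\}$ instead.

#### A.2.2 The Correction Routine

The routine takes an ordered **block** of $3t\nu$ packets, whose matrices have $N'$ columns. Batch $0$ has $t\nu$ packets, and batches $1,\dots,t$ have $\nu$ each. The last $t\nu$ packets form a reserve, which matters only when the block is reordered.

Let $X_s$ be the mean matrix of batch $s$, and $Y_0$ the mean reward of batch $0$. Define $\varepsilon>0$ by
$$\varepsilon^2=\max\Big\{\frac{32}{t\nu}\ln\frac{4(k+1)N'(t+1)}{\delta},\ \frac8\nu\ln\frac{4kt}{\delta}\Big\}.$$
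Then $\varepsilon^2=O((\ln N'+\ell^2)/(t\nu))$ and $\varepsilon\ge m^{-1/2}$. The routine has modes $0,\dots,k$, and makes all choices by fixed rules.

1. Put $\hat\sigma=\sigma(X_0)$. If $\hat\sigma<2\varepsilon$, return zero for all of $p,\kappa,y,W,r$. Otherwise, set $p=1$.
2. Initialize according to the mode.
   - In mode $0$, set $y=0$ and $\kappa=1-\varepsilon/\hat\sigma$. Let $w_0$ maximize $\langle Y_0,w\rangle$ over $w\in\mathcal W$ with $X_0w=0$.
   - In mode $j\ge1$, set $y=2\varepsilon e_j$ and $\kappa=\frac12$. Choose $w_0\in\mathcal W$ with $X_0w_0=y$.
3. For $s=1,2,\dots$, compute $r_s=(X_s-X_0)w_{s-1}$. If $s=t$ or $\|r_s\|_\infty>\varepsilon\|w_{s-1}\|_1$, stop and set $\tau=s$. Otherwise, use (4) to choose $w_s\ge0$ with
$$X_0w_s=-r_s,\qquad\|w_s\|_1\le(\varepsilon/\hat\sigma)\|w_{s-1}\|_1 .$$
4. Return $W=\kappa\sum_{s<\tau}w_s$ and $r=\kappa r_\tau$.

Finally, let $\bar r$ be the average of $r$ over all orderings of the block. Summing the geometric series shows that $W\in\mathcal W$ always.

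**Claim.** *Let $M'$ be the mean of the block's matrices when its packets are i.i.d.*

*(i) For i.i.d. packets, $M'\,\mathbf EW=\mathbf E[\kappa y+\bar r]$.*

*(ii) For every block, $\|\bar r\|_\infty\le3\delta$.*

*(iii) For i.i.d. packets, with probability at least $1-\delta$,*
$$\|X_0-M'\|_{\max}\le\varepsilon/4,\qquad\|M'W-\kappa y\|_\infty\le\delta+\varepsilon/2,$$
*and, in mode $0$, $\|Y_0-R\|_\infty\le\varepsilon/4$.*

*Proof.* (i) When $p=1$, we have $X_sw_{s-1}=X_0w_{s-1}+r_s$. Since $X_0w_0=y$ and $X_0w_s=-r_s$, the sum telescopes:
$$\sum_{s=1}^{\tau}X_sw_{s-1}=y+r_\tau.\tag{6}$$
The vector $\kappa\mathbf 1\{s\le\tau\}w_{s-1}$, taken to be zero if $p=0$, depends only on batches before $s$. It is therefore independent of $X_s$. Multiplying (6) by $\kappa$ and taking expectations gives $M'\mathbf EW=\mathbf E[\kappa y+r]$. Exchangeability gives $\mathbf Er=\mathbf E\bar r$.

(ii) Fix the block and order it uniformly at random. Let $\bar X$ be its mean matrix, and $\bar X_s$ the mean outside batches $0,\dots,s-1$. Each of $X_0,\bar X_1,\dots,\bar X_t$ averages a uniform subset of at least $t\nu$ packets. By Hoeffding's inequality and a union bound, all are within $\varepsilon/4$ of $\bar X$ in $\|\cdot\|_{\max}$, except with probability $\delta/2$.

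Given the earlier batches, $w_{s-1}$ is fixed and batch $s$ is a uniform subset of the remaining packets. So, except with a further probability $\delta/2$, every step reached satisfies
$$\|(X_s-\bar X_s)w_{s-1}\|_\infty\le(\varepsilon/2)\|w_{s-1}\|_1 .$$
On these events, $\|r_s\|_\infty\le\varepsilon\|w_{s-1}\|_1$ at every step, so the routine does not stop early. If $p=1$, then $\varepsilon\le\hat\sigma/2\le\frac12$, and thus
$$\|r\|_\infty\le\varepsilon\,2^{-(t-1)}\le\delta.$$
If $p=0$, then $r=0$. For every ordering, $\|r\|_\infty\le2$. Averaging gives $\|\bar r\|_\infty\le\delta+2\delta$.

(iii) Repeat the argument of (ii) with i.i.d. sampling and with $M'$ in place of $\bar X$ and $\bar X_s$. Include the rewards as one more row in the first union bound. On the resulting event, $\|r\|_\infty\le\delta$. If $p=1$, Eq. (6) gives
$$M'W-\kappa y=r+\kappa\sum_{s\le\tau}(M'-X_s)w_{s-1}.$$
The last term has norm at most $(\varepsilon/2)\|W\|_1\le\varepsilon/2$. If $p=0$, the left side is zero. ∎

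#### A.2.3 The Learner and Exactness

Set $\nu_0=\lfloor n/(9t)\rfloor$ and $\nu_1=\lfloor n/(9kt)\rfloor$. If $\nu_1=0$, output $q$. Then (a) and (b) hold, and the hypothesis of (c) fails for large $K$. Otherwise, take the following disjoint sets of packets.

**Pilot.** Let $X_*$ be the mean of $t\nu_0$ packets. For each $z\in\{\pm1\}^k$, choose $w^z\in\mathcal W$ with $X_*w^z=\sigma(X_*)z$. Let $Q$ be the $N\times2^k$ matrix with these columns. Then $\sigma(X_*Q)=\sigma(X_*)$.

**Main Block.** Run mode $0$ with $\nu=\nu_0$ and $N'=N$. Call its threshold $\varepsilon_0$, and set $V_0=W$ and $u_0=\bar r$.

**Auxiliary Blocks.** For $j=1,\dots,k$, run mode $j$ with $\nu=\nu_1$ on the matrices $XQ$, so that $N'=2^k$. Call the common threshold $\varepsilon_1$. From block $j$, set
$$p_j=p,\qquad V_j=QW/\varepsilon_1,\qquad u_j=p_je_j+\bar r/\varepsilon_1 .$$

Since $n\ge\beta m/5$, the thresholds satisfy
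$$\varepsilon_0=O(\epsilon_m),\qquad\varepsilon_1^2=O\big(k(k+\ell^2)/(\beta m)\big).\tag{7}$$

**Cancelling the Residual.** Condition on the pilot. The pairs $(V_j,u_j)$, $0\le j\le k$, are independent, and Claim (i) gives $M\,\mathbf EV_j=\mathbf Eu_j$. Define
$$a_0=\det(u_1,\dots,u_k),\qquad a_j=-\det(u_1,\dots,u_{j-1},u_0,u_{j+1},\dots,u_k),$$
and put $V=\sum_{j=0}^ka_jV_j$.

Cramer's identity states that $\sum_{j=0}^ka_ju_j=0$ for any vectors $u_0,\dots,u_k$, including linearly dependent ones. The coefficient $a_j$ does not involve block $j$, and it is multilinear in the other, independent vectors. Hence
$$M\,\mathbf EV=\sum_{j=0}^ka_j(\mathbf Eu_0,\dots,\mathbf Eu_k)\,\mathbf Eu_j=0.\tag{8}$$
Averaging over the pilot preserves this equality.

**Valid Probabilities.** We use only $\|\bar r\|_\infty\le6\delta$, which leaves room for §A.2.5. Put $\zeta=6k\delta\sqrt m$, so that $k\zeta\le1$. On every corpus, and for $j\ge1$,
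$$\|u_0\|_1\le\zeta,\qquad\|u_j-p_je_j\|_1\le\zeta,\qquad\|V_j\|_1\le\sqrt m .$$
Let $P=p_1\cdots p_k\in\{0,1\}$. A determinant is bounded in absolute value by the product of the $\ell_1$ norms of its columns. Multilinear expansion therefore gives
$$|a_0-P|\le(1+\zeta)^k-1\le2k\zeta,\qquad|a_j|\le\zeta(1+\zeta)^{k-1}\le3\zeta\quad(j\ge1).$$
Thus $\xi=V-PV_0$ satisfies
$$\|\xi\|_1\le2k\zeta+3k\zeta\sqrt m\le30k^2m\delta=\lambda/m .$$

Split $\xi=\xi^+-\xi^-$ into positive and negative parts, and put $\alpha=m/(m+1)$. The learner outputs the mixture $\hat\pi$ with

- weights $\alpha(PV_0+\xi^+)$ on the models,
- weights $\alpha\xi^-/\lambda$ on their mirrors, and
- the remaining weight on $q$.

The first two sets of weights total at most $\alpha(1+1/m)=1$, so $\hat\pi$ is a generator on every corpus. By (1),
$$\Gamma(\hat\pi)=\alpha\,\Gamma_\Theta V.\tag{9}$$
Eqs. (5) and (8), with $\rho_j>0$, now give $\mathbf E\,\Gamma(\hat\pi)=0$. This proves (a).

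#### A.2.4 Realized Gap and Human-Likeness

Suppose Claim (iii) holds in every block and $\|X_*-M\|_{\max}\le\varepsilon_0/4$. This has probability at least $1-(k+2)\delta\ge1-1/m$.

For (b), we have $\|MV_0\|_\infty\le\delta+\varepsilon_0/2$. Since $\rho_j>\frac12$, Eq. (9) gives
$$\|\Gamma(\hat\pi)\|_\infty\le2\delta+\varepsilon_0+1/m=O(\epsilon_m).$$

For (c), Eq. (7) gives $\varepsilon_1\le\sigma/8$ when $K$ is large. We may also assume $\varepsilon_0\le\sigma/8$, since otherwise both conclusions are trivial for large $K$. The Lipschitz property gives
$$\sigma(MQ)\ge\sigma(X_*Q)-\varepsilon_0/4\ge\sigma(M)-\varepsilon_0/2 .$$
Every block therefore has $\hat\sigma\ge\sigma/2-\sigma/16-\sigma/32\ge\sigma/4$. All blocks pass step 1, and $P=1$.

Take any $w^*\in\mathcal W$ with $Mw^*=0$. In the main block, $\|X_0w^*\|_\infty\le\varepsilon_0/4$. By (4), some $w'\ge0$ has
$$X_0(w^*+w')=0,\qquad\|w'\|_1\le\varepsilon_0/\sigma.$$
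The vector $(w^*+w')/(1+\varepsilon_0/\sigma)$ is feasible in step 2, so $\langle Y_0,w_0\rangle\ge\langle Y_0,w^*\rangle-\varepsilon_0/\sigma$. Replacing $Y_0$ by $R$ on both sides costs at most $\varepsilon_0/2$.

The weights $\hat w$ that $\hat\pi$ gives the models satisfy $\hat w\ge\alpha\kappa w_0$, with $\kappa\ge1-4\varepsilon_0/\sigma$. As $\sigma\le1$,
$$\langle R,\hat w\rangle\ge\langle R,w^*\rangle-6\varepsilon_0/\sigma-1/m .\tag{10}$$

For test divergence, let $w^*$ be the best equitable mixture and use $\mathbf{TD}(\hat\pi)\le1-\langle R,\hat w\rangle$. For Eq. (2), use (4) to choose $w''\ge0$ with $\Gamma_\Theta w''=-\Gamma(\theta_0)$ and $\|w''\|_1\le\|\Gamma(\theta_0)\|_\infty/\sigma$. Then apply (10) to $w^*=(e_{\theta_0}+w'')/(1+\|w''\|_1)$. ∎

#### A.2.5 Remarks on Computation

Enumerating all orderings is unnecessary. The proof allows $\bar r$ to be replaced by any conditionally unbiased estimate bounded by $6\delta$, generated independently in each block. We use the following result of Huber (2016): for $B>1$, a coin of unknown bias $x$ with $Bx\le1-\eta$ can be turned into a coin of bias $Bx$ using $O(B/\eta)$ expected flips.

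Fix a coordinate $i$ and put $g=3\delta/4$. Running the routine on a random ordering yields a coin of bias $x=(2+\bar r_i)/4\in[\frac12-g,\frac12+g]$. Apply Huber's result to its complement with $B=1/(\frac12+2g)$ and $\eta=g$. Complement the result, and apply it again with $B=(\frac12+2g)/(4g)$ and $\eta=\frac14$.

The final coin has bias $\frac12+\bar r_i/(12\delta)$, so reporting $\pm6\delta$ gives the required estimate. This takes $O(\delta^{-2})$ expected runs per coordinate and uses no new data. Each run solves $O(2^k+t)$ linear programs, including one per vertex of the cube to compute $\hat\sigma$.

### A.3 Proof of Cor. 3.3

For an ordered list of $m+2$ records, let $\Phi$ be the expectation of
$$\mathbf 1\{A_j=1,A'_j=0\}\,\big(s_j(\hat D,1)-s_j(\hat D',0)\big)$$
over the randomness of the learner and generator. Exactness implies that $\Phi$ has mean zero under every i.i.d. law. This is trivial if one group has mass zero.

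Fix records $z_1,\dots,z_{m+2}$ and consider the law that picks $z_i$ with probability $x_i$. The mean of $\Phi$ is a homogeneous polynomial in $x$ that vanishes on the simplex, so it vanishes identically. Its coefficient of $x_1\cdots x_{m+2}$ is the sum of $\Phi$ over all orderings of the records. That sum is therefore zero, and $\Phi$ has mean zero under every exchangeable law. ∎

### A.4 Proof of Thm. 3.4

**Construction.** Let $\mathcal C=\{\pm1\}^n$. There are two ordinary dialogues $d=\pm1$, with $h=0$, and two corrective dialogues $\oplus,\ominus$, with $h=1$. Their scores are
$$s(d,a)=\tfrac12+\tfrac d4-\tfrac{a\gamma}4,\qquad s(\oplus,a)=\tfrac12+a\sigma,\qquad s(\ominus,a)=\tfrac12-a\sigma .$$
These lie in $[0,1]$ because $\gamma\le4\sigma\le1$.

The uniform distribution $q$ on $\{\oplus,\ominus\}$ is neutral with margin $1/3$. For $d=\pm1$, let $q_d$ put weight $1/3$ on $-d$, weight $\gamma/(6\sigma)\le2/3$ on $\oplus$, and the rest on $q$. For a corrective dialogue, put weight $1/3$ on its opposite and the rest on $q$.

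The class consists of the models $\theta_i(c)=c_i$ for $i\le n$, and the two constant corrective models. Under $\mathbb H_i$, the human dialogue is always $+1$ and $\mathbf{Pr}(A=1)=\beta$. The context is uniform given $A=0$. Given $A=1$, it has density $1+\gamma c_i$ relative to the uniform law.

Under $\mathbb H_i$, the model $\theta_i$ has zero gap and zero test divergence. The corrective models have gaps $\pm\sigma$, so the steerability is at least $\sigma$.

**The Gap of Any Generator.** For a generator $\pi$, let $f(c)=\pi(+1\mid c)-\pi(-1\mid c)$, and let $u(c)$ be its probability of a corrective dialogue. Let $\hat f_i$ be the mean of $f(c)c_i$ under the uniform law. Under $\mathbb H_i$,
$$\Gamma(\pi)\le\tfrac\gamma4(\hat f_i-1)+\big(\tfrac\gamma4+\sigma\big)\,\mathbf E[u(C)\mid A=1].$$
The law of $C$ given $A=1$ has density at most $2$ relative to its marginal law, and $\mathbf{TD}(\pi)=\mathbf E\,u(C)$. Therefore
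$$\Gamma(\pi)\le\tfrac\gamma4(\hat f_i-1)+4\sigma\,\mathbf{TD}(\pi).\tag{11}$$

**The Useful Coordinate Is Hidden.** Draw $i$ uniformly and train under $\mathbb H_i$. Let $p$ be the probability that the learned generator has $\hat f_i\ge\frac14$.

Compare this with training under $\mathbb H_0$, in which both groups have uniform contexts. By Parseval's identity, at most $16$ indices satisfy $\hat f_i\ge\frac14$, so the event then has probability at most $16/n$. Also, $\mathrm{KL}(\mathbb H_i^m\,\|\,\mathbb H_0^m)\le\beta m\gamma^2$. Data processing gives
$$p\ln(n/16)\le\beta m\gamma^2+\ln2 .$$
Since $n\ge2^{12}$ and $\beta m\gamma^2\le(\ln n)/12$, each term on the right is at most $\frac18\ln(n/16)$. Thus $p\le\frac14$, and some $i$ has $\mathbf E\hat f_i\le\frac14+p\le\frac12$. For this $i$, Eq. (11) gives
$$-\gamma/16\le\mathbf E\,\Gamma(\hat\pi)\le-\gamma/8+4\sigma\,\mathbf E\,\mathbf{TD}(\hat\pi).$$
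Rearranging proves the theorem. ∎

### A.5 Proof of Prop. 3.5

Put $\beta_a=\mathbf{Pr}(A_j=a)$ and $\mu_a=\mathbf E[f_a(C)\mid A_j=a]$. For a record $Z$, define
$$g(Z)=\frac{A_j\,(f_1(C)-\mu_1)}{\beta_1}-\frac{(1-A_j)(f_0(C)-\mu_0)}{\beta_0}.$$
This function is bounded and has mean zero in each group. Its second moment $v$ equals the sum in the statement.

For small $|x|$, the law $\mathbb H_x=(1+xg)\mathbb H$ is a distribution with the same group masses. The expected gap when training and evaluating under $\mathbb H_x$ is a polynomial in $x$, and exactness makes it zero.

Differentiate at $x=0$. The change in the evaluation law contributes
$$\mathbf E[f_1(C)g\mid A_j=1]-\mathbf E[f_0(C)g\mid A_j=0]=v.$$
The change in the training law contributes $\mathbf E[\Gamma_j(\hat\pi)\sum_{i=1}^m g(Z_i)]$. The two contributions sum to zero, so Cauchy–Schwarz gives
$$v^2\le\mathbf E[\Gamma_j(\hat\pi)^2]\cdot mv .$$
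Dividing by $mv$ proves the bound when $v>0$, and the case $v=0$ is trivial. ∎
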